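# A SQUARE-ROOT LAW FOR CLOSED-FORM ROBUST BACKUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robust planner can avoid optimizing over successor distributions by keeping a few running averages at each edge and computing a closed-form backup from them, such as the mean minus a multiple of the standard deviation. We determine how much this must cost. Let $H$ be the effective horizon and $\Omega$ the largest one-step oscillation of the exact robust value. Consider all backups that use the minimum, the maximum and $k$ running averages, and that commute with shifts and rescalings of the rewards. The smallest worst-case loss of the greedy policy is
$$\Theta\big(\Omega\min\{H,\ H/k+H^2/k^2\}\big).$$
This holds for $\chi^2$, Rényi and density-ratio ambiguity, and for total variation among conservative backups. Thus $\Theta(1/\varepsilon+\sqrt{H/\varepsilon})$ statistics are necessary and sufficient for loss $\varepsilon\Omega H$, and every rule with fewer than $\sqrt H$ statistics can lose a constant fraction of the value range. The upper bound is attained by an explicit moment backup that is conservative and whose Bellman operator is a contraction. Estimating values is strictly easier: the optimal error is $\Theta(\Omega H/k)$.

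## 1 INTRODUCTION

Robust planning protects an agent against errors in its simulator by replacing each expected continuation value with a worst case over an ambiguity set (Iyengar, 2005; Nilim & El Ghaoui, 2005). This worst case depends on the whole distribution of successor values. In tree search it must be recomputed as samples arrive.

Robust-Power-HOOT (Anonymous, 2026) substitutes closed-form lower bounds, including
$$\mathbb E Z-\sqrt\rho\,\mathrm{sd}(Z)\quad(\chi^2),\qquad \mathbb E Z-\rho\,\mathrm{osc}(Z)\quad(\text{total variation}),\tag{1.1}$$
where $Z$ is the successor value. Its authors prove convergence to a finite-horizon surrogate target. They bound the gap to the exact target by the size of the entire penalty, and they note that their results do not establish equivalence with exact robust planning.

Over long horizons the gap can be almost the whole value. Let a state pay $0.999$ per step and move with probability $p$ to an absorbing state that pays $1$. Put $\beta=\sqrt{\rho p(1-p)}-p$. Under the $\chi^2$ rule, the difference $d\ge0$ between the two values would have to satisfy $d=0.001+\gamma(1+\beta)d$. For $\gamma=0.99$ and $\rho=0.05$, as in that paper, and $p=0.012$, we have $\gamma(1+\beta)>1$. The backup must therefore be clipped to zero at the fixed point. The state receives value $0.999$, although every trajectory from it earns at least $99.9$.

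Could a better formula, using skewness or other statistics, support long-horizon robust planning? We show that the number of statistics must grow as the square root of the horizon, and that this growth is enough.

**Our approach.** For the upper bound, we write the robust expectation in terms of tail averages and replace the hinge function in each by a convex polynomial. A polynomial of degree $k$ can trade one-step error $\varepsilon$ against expansion $\eta$ along the curve $\varepsilon\eta\asymp k^{-2}$. For the lower bound, we turn a rule's errors against it. Earlier errors spread out the computed successor values. A wider spread hides more of the distribution from $k$ statistics, which causes larger errors.

**Scope of the guarantee.** The target is the exact infinite-horizon robust value, and policies are judged by their exact worst-case return. The upper bounds allow continuous states and actions. The lower bounds hold in finite MDPs with two actions and no sampling error. The resource we count is the number of stored statistics.

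**Contributions.**

- **Optimal backups.** We construct a conservative $k$-moment backup with policy loss $O(\Omega(H/k+H^2/k^2))$. It covers $\chi^2$, Rényi, KL, density-ratio and total-variation ambiguity (Theorem 1).
- **Matching lower bound.** For $\chi^2$, Rényi and density-ratio ambiguity, no choice of $k$ statistics does better, whether or not the rule is conservative (Theorem 2).
- **Values versus decisions.** A monotone backup estimates values within $\varepsilon\Omega H$ from $O(1/\varepsilon)$ moments at every horizon, although its greedy policy remains subject to the square-root law (Theorem 3).
- **Accuracy versus stability.** We find the optimal trade-off for conservative backups. In particular, none is both accurate and monotone (Corollary 1).

## 2 RELATED WORK

**Exact robust backups.** Ho et al. (2026) give fast algorithms for the inner optimization. Dam et al. (2025) use exact backups in Monte Carlo tree search, and Shazman et al. (2025) use them in the sparse sampling method of Kearns et al. (2002). These methods retain the successor distribution.

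**Penalties in place of ambiguity sets.** Derman et al. (2021) obtain monotone, contracting regularized operators under a small-radius assumption. Clavier et al. (2022) use a standard-deviation penalty and leave convergence open. The closest work is Anonymous (2026), from which we take the idea of conservative backups computed from edge statistics. These papers analyze particular formulas, whereas we optimize over formulas.

**Information in moments.** The first $k$ moments determine a law on $[0,1]$ up to Wasserstein distance $\Theta(1/k)$ (Kong & Valiant, 2017). This is the origin of our $H/k$ term. Applied over the full value range, such a bound gives planning error of order $H^2/k$ for rewards in $[0,1]$, which is useful only for $k\gtrsim H$. The main new point here is the $H^2/k^2$ term, in both directions. Rowland et al. (2019) show that finite Bellman-closed families of expectations amount to moments, and Lemma 2 is an invariance argument in the same spirit. Cristi et al. (2026) and Megow et al. (2026) study the limits of moment information in other decision problems.

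**Tools.** We use the tail-average representations of Rockafellar & Uryasev (2000) and Kusuoka (2001), scaled convex majorants as in Nemirovski & Shapiro (2006), and classical Jackson kernels. Moment matching by duality is a standard lower-bound device. Singh & Yee (1994) bound the amplification of value errors by greedy action selection.

## 3 PROBLEM AND ROBUST PLANNING TARGET

### 3.1 Ambiguity sets

For a bounded random variable $Z$, let $q_Z$ be its quantile function and $\underline Z,\overline Z$ its essential infimum and supremum. Put $\mathrm{osc}(Z)=\overline Z-\underline Z$. We consider robust expectations
$$\sigma(Z)=\lambda\underline Z+(1-\lambda)\sigma^\circ(Z),\qquad \sigma^\circ(Z)=\inf_{w\in\mathcal W}\int_0^1w(u)q_Z(u)\,du,\tag{3.1}$$
where $\lambda\in[0,1)$ and $\mathcal W$ is a nonempty set of nonincreasing probability densities on $(0,1)$.

By rearrangement and Jensen's inequality, an $f$-divergence ball of laws absolutely continuous with respect to the nominal law has this form, with $\lambda=0$ and $\mathcal W=\{w:\int f(w)\le\rho\}$. Write $w_\tau=\mathbf 1_{(0,1-\tau)}/(1-\tau)$. A total-variation ball of radius $\rho<1$ on the nominal support has $\lambda=\rho$ and $\mathcal W=\{w_\rho\}$.

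**Assumption 1 (Bounded entropy).** $\sup_{w\in\mathcal W}\int w\ln w<\infty$.

**Assumption 2 (Bounded norm and deletion).** $\mathcal W$ is bounded in $L^p$ for some $p>1$, and it contains $w_\tau$ for some $\tau\in(0,1)$.

The second condition lets the adversary delete an event of probability $\tau$. Assumption 2 implies Assumption 1. With $\lambda=0$, it holds for $\chi^2$ balls, Rényi balls of order above one, and upper bounds on the density ratio. It also holds for total variation. KL balls satisfy Assumption 1.

Throughout, constants $c,C>0$ depend only on the ambiguity set.

### 3.2 Closed-form backups and their Bellman operators

**Definition 1 ($k$-statistic rule).** A $k$-statistic rule is a map
$$B(Z)=\Phi\big(\underline Z,\overline Z,\mathbb E\phi_1(Z),\dots,\mathbb E\phi_k(Z)\big)$$
that is *equivariant*: $B(bZ+x)=bB(Z)+x$ for $b>0$ and $x\in\mathbb R$. The $\phi_i$ are fixed, locally bounded Borel functions, and $\Phi$ is arbitrary.

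Equivariance makes decisions independent of the origin and unit of the rewards, as they are under $\sigma$. It implies that $B$ is exact on constants. The rules in (1.1) have $k=2$ and $k=1$.

A rule is *conservative* if $B\le\sigma$. Its *error* $\varepsilon(B)$ and *expansion* $\eta(B)$ are the least numbers such that
$$|B(Z)-\sigma(Z)|\le\varepsilon(B)\,\mathrm{osc}(Z),\qquad |B(Z)-B(Z')|\le(1+\eta(B))\|Z-Z'\|_\infty .$$
A monotone rule has expansion zero.

Fix an MDP with rewards $r(s,a)\in[0,R_{\max}]$, nominal kernel $P^o$ and discount $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$ and $V_{\max}=HR_{\max}$. Define
$$(\mathcal T_BV)(s)=\sup_a\{r(s,a)+\gamma B(V(S'))\},\qquad S'\sim P^o_{s,a}.$$
Let $V^\star$ be the fixed point of $\mathcal T_\sigma$, and $V^\pi$ the exact robust value of a policy $\pi$. Write $V_B$ for a fixed point of $\mathcal T_B$ and $\pi_B$ for a policy attaining the supremum in $\mathcal T_BV_B$. We assume that these operators preserve measurability and that such policies exist. Both are automatic in finite MDPs.

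Errors are measured against the one-step oscillation
$$\Omega=\sup_{s,a}\ \mathrm{osc}\big(V^\star(S')\big).$$
It is at most the span of $V^\star$. It is also at most the Lipschitz constant of $V^\star$ times the largest diameter of a transition's support.

## 4 MOMENT BACKUPS

### 4.1 Reduction to tail averages

For $\alpha\in(0,1]$, the lower tail average has the standard representations
$$A_\alpha(Z)=\frac1\alpha\int_0^\alpha q_Z=\max_x\Big\{x-\frac1\alpha\mathbb E(x-Z)_+\Big\}=\min_{0\le v\le1/\alpha,\ \mathbb Ev=1}\mathbb E[vZ].\tag{4.1}$$
The maximum is attained at an $\alpha$-quantile.

Every $w\in\mathcal W$ can be written almost everywhere as $w(u)=\int_{(u,1]}\alpha^{-1}\,d\mu_w(\alpha)$ for a probability measure $\mu_w$. Then $\int wq_Z=\int A_\alpha(Z)\,d\mu_w$. Given rules $B_\alpha$ that approximate $A_\alpha$, we set
$$B(Z)=\lambda\underline Z+(1-\lambda)\inf_{w\in\mathcal W}\int B_\alpha(Z)\,d\mu_w(\alpha).\tag{4.2}$$

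**Lemma 1 (Polynomial kernel).** *For $1\le X\le L$ and an integer $m\ge1$, there is a polynomial $K\ge0$ on $\mathbb R$, of degree $O(m\sqrt{XL})$, whose restriction to $[-X,L]$ is the density of a variable $Y$ with $\mathbb E|Y|^{m+1}\le1$.*

Let $m_\alpha=\lceil\log_2(2/\alpha)\rceil$ and $\Gamma=\sup_w\int m_\alpha\,d\mu_w$. Appendix A shows that $\Gamma<\infty$ under Assumption 1. For parameters $0<\eta\le\varepsilon\le1$, put
$$X=\frac{16\Gamma}{\varepsilon m_\alpha},\qquad L=\frac{16\Gamma}{\eta m_\alpha}.$$
If $X<4$, both constructions below use $B_\alpha(Z)=\underline Z$. Otherwise they use $K$ and $Y$ from Lemma 1 with $m=m_\alpha$.

### 4.2 A conservative rule

Let $G(v)=\int_v^L(y-v)K(y)\,dy$. This polynomial is convex on $\mathbb R$, since $G''=K$. Define
$$B_\alpha(Z)=\sup_{x\in\mathbb R,\ t>0}\Big\{x-t-\frac t\alpha\,\mathbb E\,G\Big(\frac{Z-x}t\Big)\Big\}.\tag{4.3}$$
The left endpoint of the kernel's interval controls accuracy. The right endpoint controls how much the backup can fall when successor values rise.

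**Proposition 1 (Conservative moment backup).** *Under Assumption 1, (4.2) and (4.3) define a conservative rule with error at most $\varepsilon$ and expansion at most $\eta$. Its statistics are the moments of order at most $C/\sqrt{\varepsilon\eta}$.*

### 4.3 A monotone rule

Take $\eta=\varepsilon$, so that $L=X$. Let $\xi=Y/X$ be independent of $Z$, and let $\widetilde Z$ be $Z+\mathrm{osc}(Z)\xi$ clipped to $[\underline Z,\overline Z]$. Define
$$B_\alpha(Z)=\frac{A_\alpha(\widetilde Z)+\delta\underline Z+\delta\overline Z}{1+2\delta},\qquad\delta=\frac2X.\tag{4.4}$$

**Proposition 2 (Monotone moment backup).** *Under Assumption 1, (4.2) and (4.4) define a monotone rule with error at most $\varepsilon$. Its statistics are the moments of order at most $C/\varepsilon$.*

## 5 THEORETICAL ANALYSIS

**Proof roadmap.** Appendix A proves the statements of Section 4, and Appendix B derives the planning upper bounds. Appendix C shows that an equivariant rule sees only moments and constructs laws that it cannot distinguish. Appendix D assembles these laws into hard MDPs.

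Write
$$\Psi(H,k)=\min\{H,\ H/k+H^2/k^2\}.$$

**Theorem 1 (Upper bound).** *Under Assumption 1, for every $\gamma$ and $k\ge1$ there is a conservative $k$-statistic rule $B$ such that, in every MDP, $\mathcal T_B$ is a $\frac{1+\gamma}2$-contraction and*
$$V^\star-C\,\Omega\,\Psi(H,k)\ \le\ V_B\ \le\ V^{\pi_B}\ \le\ V^\star .$$
*The rule does not depend on $\Omega$ or $R_{\max}$.*

**Theorem 2 (Lower bound).** *Let Assumption 2 hold and let $B$ be any $k$-statistic rule. Suppose that $\lambda=0$ or that $B$ is conservative. For every $\gamma$ there is a finite MDP with at most two actions per state, $R_{\max}=2$ and $\Omega\le1$, in which $V_B$ is unique and every greedy policy satisfies*
$$\|V^\star-V^{\pi_B}\|_\infty\ge c\,\Psi(H,k).$$

For all sufficiently small $\varepsilon$, the number of statistics needed to guarantee loss $\varepsilon\Omega H$ is therefore $\Theta(1/\varepsilon+\sqrt{H/\varepsilon})$. For $k\le\sqrt H$, the loss can be a constant fraction of $V_{\max}$. In that range no rule improves by more than a constant factor on the guarantee of planning against the worst successor.

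**Theorem 3 (Value estimation).** *Under Assumption 1, for every $k\ge1$ there is a monotone $k$-statistic rule, independent of $\gamma$, with $\|V_B-V^\star\|_\infty\le C\Omega H/k$ in every MDP. Under Assumption 2, every $k$-statistic rule has value error at least $cH/k$ in some MDP with $\Omega\le1$. For conservative rules the lower bound is $c\,\Psi(H,k)$.*

**Corollary 1 (Accuracy versus stability).** *Under Assumption 2, a conservative $k$-statistic rule with $\varepsilon(B)\le c$ satisfies*
$$\varepsilon(B)\ge c/k,\qquad \varepsilon(B)\,\eta(B)\ge c/k^2 .$$
*In particular, it is not monotone, and Proposition 1 is optimal up to constants.*

The upper bound also applies to a sampled tree. Suppose that a finite action set attains $\mathcal T_\sigma V^\star$ within $\varepsilon_A$ at every state. Expand these actions to depth $D$ with $n$ independent successors each. Give the leaves value zero, and apply the rule of Theorem 1 to the empirical laws.

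**Corollary 2 (Approximation chain).** *Let Assumption 2 hold with $\lambda=0$, and let $N$ be the number of state–action pairs in the tree. With probability at least $1-\delta$, the root estimate differs from $V^\star(s_0)$ by at most*
$$\Big(\frac{1+\gamma}2\Big)^DV_{\max}+2H\varepsilon_A+C\Omega\,\Psi(H,k)+C\Omega H\Big(\frac{\ln(2N/\delta)}n\Big)^{\frac{p-1}{2p}}.$$

## 6 DISCUSSION AND LIMITATIONS

Closed-form backups can reproduce exact robust planning to any accuracy, but no fixed rule in Definition 1 does so at all horizons. For the sets with $\lambda=0$ covered by Theorem 2, conservatism costs only a constant factor in policy quality.

The lower bounds rely on Definition 1. They do not cover stored samples, statistics tuned to a known value scale, or statistics chosen adaptively through a dual variable. Wasserstein ambiguity depends on the geometry of the states and is outside (3.1). We do not prove a matching policy lower bound for KL, or for non-conservative rules under total variation.

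Evaluating our rules involves an optimization whose size is independent of the number of successors. We have not optimized its cost or the constants, and high moments are poorly conditioned. We make no claim that these rules run faster than exact backups in practice.

# SUPPLEMENTARY MATERIAL

## A PROPERTIES OF THE MOMENT BACKUPS

### A.1 The kernel

*Proof of Lemma 1.* Parametrize $[-X,L]$ by
$$y(\theta)=\tfrac{L-X}2-\tfrac{L+X}2\cos\theta,\qquad\theta\in[0,\pi].$$
Let $y(\theta_0)=0$ and $S=\sqrt{XL}$. Then $y'(\theta_0)=S$ and $|y''|\le L\le S^2$. Put $A=72^2$, $n=\lceil AS\rceil$, and
$$J(u)=\Big(\frac{\sin(nu/2)}{n\sin(u/2)}\Big)^2,\qquad g=J(\theta-\theta_0)+J(\theta+\theta_0).$$
The function $g$ is an even trigonometric polynomial of degree $n-1$ or less, and hence a real polynomial in $y$ of that degree.

Write $z=n|\theta-\theta_0|$. For $\theta\in[0,\pi]$, the distance from $\theta+\theta_0$ to $2\pi\mathbb Z$ is at least $|\theta-\theta_0|$. Also $J(u)\le\min\{1,\pi^2/(nu)^2\}$ for $|u|\le\pi$, and $|y'-S|\le Sz/A$. Consequently
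$$g\le\frac{36}{(1+z)^2},\qquad |y'|\le S(1+z),\qquad |y|\le\frac{(1+z)^2}A .$$
For $z\le1$ we have $g\ge1/2$ and $y'\ge S/2$. In particular, this range of $\theta$ lies in $(0,\pi)$. Therefore
$$\int_{-X}^Lg^{2m+2}\,dy\ge2^{-2m-2}\,\frac Sn,$$
$$\int_{-X}^L|y|^{m+1}g^{2m+2}\,dy\le\frac{36^{2m+2}}{A^{m+1}}\,\frac{2S}n\int_0^\infty\frac{dz}{(1+z)^{2m+1}}\le2^{-2m-2}\,\frac Sn .$$
Take $K$ proportional to $g^{2m+2}$. □

**Finiteness of $\Gamma$.** We have $m_\alpha\le2(1+\ln(1/\alpha))$. Fubini's theorem and the entropy inequality $\int wf\le\int w\ln w+\ln\int e^f$ give
$$\int\big(1+\ln\tfrac1\alpha\big)\,d\mu_w=\int_0^1w(u)\ln\tfrac1u\,du\le2\int w\ln w+2\ln2 .$$

### A.2 The conservative rule

*Proof of Proposition 1.* We show that $B_\alpha$ has expansion at most $16/L$ and that
$$A_\alpha(Z)-\tfrac{10}X\,\mathrm{osc}(Z)\le B_\alpha(Z)\le A_\alpha(Z).\tag{A.1}$$
Both claims are immediate when $X<4$, so assume $X\ge4$.

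Since $K\ge0$ on $\mathbb R$, we have $G(v)\ge\mathbb E(Y-v)_+$ everywhere, with equality on $[-X,L]$. The moment bound on $Y$ then gives
$$G(v)\ge(-1-v)_+\ \text{ on }\mathbb R,\qquad G(v)\le(-v)_++1\ \text{ on }[-X,L],\qquad G(v)\le2^{-m}\le\alpha\ \text{ on }[2,L].\tag{A.2}$$

*Conservatism.* By the first bound, the objective in (4.3) is at most the objective in (4.1) evaluated at $x-t$.

*Accuracy.* Let $q\in[\underline Z,\overline Z]$ be an $\alpha$-quantile, so that $\mathbb P(Z<q)\le\alpha$. Take any positive $t\ge2\,\mathrm{osc}(Z)/X$, and $x=q-2t$. The argument of $G$ lies in $[2-X/2,\,2+X/2]\subset[-X,L]$. It is at least $2$ when $Z\ge q$. Thus (A.2) gives
$$\frac t\alpha\,\mathbb E\,G\Big(\frac{Z-x}t\Big)\le\frac1\alpha\mathbb E(q-Z)_++2t .$$
Hence $B_\alpha(Z)\ge A_\alpha(Z)-5t$, which proves (A.1).

*Expansion.* A change of variables in (4.3) proves equivariance. The map $(z,t)\mapsto tG(z/t)$ is convex and homogeneous, hence subadditive. Therefore
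$$B_\alpha(Z+W)\ge B_\alpha(Z)+B_\alpha(W).$$
If $0\le W\le2d$ with $d>0$, choose $t=4d/L$ and $x=-2t$. The argument of $G$ then lies in $[2,L]$, so $B_\alpha(W)\ge-4t=-16d/L$. When $\|Z'-Z\|_\infty\le d$, applying this to $W=Z'-Z+d$ yields
$$B_\alpha(Z')\ge B_\alpha(Z)-(1+16/L)\,d .$$
Exchanging $Z$ and $Z'$ gives the claim.

Finally, $\int(10/X)\,d\mu_w\le\varepsilon$ and $\int(16/L)\,d\mu_w\le\eta$ for every $w$. The bounds therefore pass to (4.2). Every polynomial $G$ has degree $O(m_\alpha\sqrt{XL})=O(\Gamma/\sqrt{\varepsilon\eta})$, uniformly in $\alpha$. □

### A.3 The monotone rule

*Proof of Proposition 2.* We show that $B_\alpha$ is monotone and within $(4/X)\,\mathrm{osc}(Z)$ of $A_\alpha$. Again we may assume $X\ge4$. Equivariance is clear from (4.4).

The distribution function $F$ of $\xi$ is a polynomial of degree $O(\Gamma/\varepsilon)$ on $[-1,1]$. For $\underline Z\le x<\overline Z$,
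$$\mathbb P(\widetilde Z\le x)=\mathbb E\,F\big((x-Z)/\mathrm{osc}(Z)\big).$$
Thus the law of $\widetilde Z$ is determined by $\underline Z$, $\overline Z$ and $O(\Gamma/\varepsilon)$ moments of $Z$.

For every $v$ admissible in (4.1), Hölder's inequality gives $\mathbb E[v|\xi|]\le\alpha^{-1/(m+1)}/X\le\delta$. Hence, for every bounded $W$ and $t\ge0$,
$$|A_\alpha(W\pm t|\xi|)-A_\alpha(W)|\le\delta t.\tag{A.3}$$
We have $|\widetilde Z-Z|\le\mathrm{osc}(Z)|\xi|$ and $|\underline Z+\overline Z-2A_\alpha(Z)|\le\mathrm{osc}(Z)$. The error of (4.4) is therefore at most $2\delta=4/X$.

If $Z\le Z'$, put $t=(\underline{Z'}-\underline Z)+(\overline{Z'}-\overline Z)$. The two oscillations differ by at most $t$. Using the same $\xi$ for both, we get $\widetilde{Z'}\ge\widetilde Z-t|\xi|$. By (A.3), the first term in the numerator of (4.4) falls by at most $\delta t$. The other two terms together rise by exactly $\delta t$. Thus $B_\alpha$ is monotone. Both properties pass to (4.2) as before. □

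## B PLANNING UPPER BOUNDS

*Proof of Theorem 1.* With $C$ from Proposition 1, choose
$$\eta=\min\Big\{\frac Ck,\frac1{2H}\Big\},\qquad \varepsilon=\frac{C^2}{k^2\eta}=\max\Big\{\frac Ck,\frac{2C^2H}{k^2}\Big\}.$$
If $\varepsilon\le1$, use Proposition 1. Otherwise use $B(Z)=\underline Z$, which has error at most one and expansion zero.

In both cases $\gamma(1+\eta(B))\le(1+\gamma)/2$. Hence
$$\|V_B-V^\star\|_\infty\le2H\,\|\mathcal T_BV^\star-\mathcal T_\sigma V^\star\|_\infty\le2H\Omega\min\{1,\varepsilon\}=O(\Omega\Psi).$$
Let $\mathcal T_\sigma^{\pi}$ be the exact evaluation operator of $\pi=\pi_B$. Conservatism gives $V_B\le\mathcal T_\sigma^\pi V_B$. Iterating this monotone contraction gives $V_B\le V^\pi$. □

*Proof of the upper bound in Theorem 3.* Use Proposition 2 with $\varepsilon=C/k$, or $B(Z)=\underline Z$ if $k<C$. Then $\mathcal T_B$ is a $\gamma$-contraction, and the same residual bound applies. □

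*Proof of Corollary 2.* At each pair in the tree, let $F$ and $\widehat F$ be the true and empirical distribution functions of $V^\star(S')$. The inequality $\mathbb P(\|F-\widehat F\|_\infty>u)\le2e^{-2nu^2}$ (Massart, 1990) applies conditionally on the state. With probability at least $1-\delta$, all $N$ deviations are therefore at most $u=\sqrt{\ln(2N/\delta)/(2n)}$.

The two quantile functions then differ by at most $\Omega$ uniformly and by at most $\Omega u$ in $L^1$. By Hölder's inequality, the two values of $\sigma$ differ by at most $C\Omega u^{1-1/p}$. The largest error $e_d$ at depth $d$ thus satisfies
$$e_d\le\tfrac{1+\gamma}2\,e_{d+1}+\varepsilon_A+\varepsilon(B)\,\Omega+C\Omega u^{1-1/p}.$$
Unroll this from $e_D\le V_{\max}$. □

## C INDISTINGUISHABLE LAWS

### C.1 Equivariant rules see only moments

**Lemma 2 (Reduction to moments).** *Let $B$ be a $k$-statistic rule and $I$ a bounded open interval. Let $\nu$ be a finitely supported signed measure on $I$ that annihilates polynomials of degree at most $k$. There is a finite set $F\subset I$ with the following property. If two finitely supported laws on $\bar I$ charge every point of $F\cup\partial I$ and differ by a multiple of $\nu$, then $B$ gives them the same value.*

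*Proof.* By equivariance, take $I=(-1,1)$. Let $U=\mathrm{span}(1,\phi_1,\dots,\phi_k)$. For an increasing affine map $g$, put $U_g=\{(u\circ g)|_I:u\in U\}$, and let $U_*=\bigcap_gU_g$.

We first show that every $f\in U_*$ is a polynomial of degree at most $k$. Taking $g(y)=(y-z)/b$ shows that
$$x\mapsto f(z+bx)\ \text{ belongs to }U|_I\qquad\text{whenever } b>0,\ |z|+b\le1.\tag{C.1}$$

Suppose that $f$ is not almost everywhere such a polynomial. Then its distributional derivative of order $d$ is nonzero for each $0\le d\le k+1$. For each such $d$, choose a test function $\omega$ on $I$ so that $f_\omega(t)=\int f(z+t)\,\omega(z)\,dz$ has $f_\omega^{(d)}(0)\ne0$. The finite-dimensional space $U|_I$ is closed under pointwise integrals and limits. By (C.1), it contains $x\mapsto f_\omega(bx)$ for small $b>0$. Differentiating $d$ times in $b$ and letting $b\to0$ shows that it contains $x^d$. This contradicts $\dim U\le k+1$.

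Hence $f$ is a polynomial of degree at most $k$ plus a function $f_0$ that vanishes almost everywhere. By (C.1), the functions $x\mapsto f_0(z+bx)$ span a finite-dimensional space. Suppose that $f_0(x_0)\ne0$, and fix a small $b>0$. For almost every $(x_1,\dots,x_n)\in I^n$, the matrix with entries $f_0(x_0+b(x_i-x_j))$ is $f_0(x_0)$ times the identity. This is impossible for large $n$, so $f_0=0$.

By finite dimensionality, $U_*=U_{g_1}\cap\dots\cap U_{g_J}$ for finitely many maps. Choose a finite $F\subset I$ that contains the support of $\nu$ and such that restriction to $F$ is injective on $\sum_iU_{g_i}$. Since $\nu$ annihilates $U_*$, linear algebra in $\mathbb R^F$ gives $\nu=\sum_i\nu_i$, where $\nu_i$ is supported on $F$ and annihilates $U_{g_i}$.

Adding a small multiple of $\nu_i$ to the law of $Z$ preserves total mass, both endpoints, and all statistics of $g_i(Z)$. By equivariance it preserves $B(Z)$. Move from one given law to the other in many small rounds, adding multiples of $\nu_1,\dots,\nu_J$ in turn. Both laws charge all of $F$, so sufficiently small steps keep every weight positive. □

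### C.2 Hiding a shift

**Lemma 3 (Hidden shift).** *Under Assumption 2 there is $c_0\in(0,1/3]$ with the following property. Let $B$ be a $k$-statistic rule, $1\le L\le k^2$, and $g_L=c_0\sqrt L/k$. There are finitely valued $Z_1,Z_2$, each with minimum $-1$ and maximum $L$, such that*
$$B(Z_1)=B(Z_2),\qquad \sigma^\circ(Z_1\wedge0)\ge-g_L,\qquad \mathbb P(Z_2=-3g_L)\ge1-\tau .$$

*Proof.* Put $h=\sqrt L/k\le1$ and fix an integer $j\ge p/(p-1)$. On polynomials of degree at most $k$, use the norm
$$\|f\|_*=\sup_{-1<x<L}|f(x)|\,(1+|x|/h)^{-j}.$$

*Step 1: $|f(x)|\le C\|f\|_*$ for complex $|x|\le h/2$.* Assume $\|f\|_*=1$, and define
$$\psi(\zeta)=\sqrt L\,\sin(\zeta/k)+\tfrac{L-1}2\big(1-\cos(\zeta/k)\big).$$
For real $\zeta$ we have $\psi(\zeta)\in[-1,L]$ and $1+|\psi(\zeta)|/h\le(1+|\zeta|)^2$. The entire function $f(\psi(\zeta))\,(\sin\zeta/\zeta)^{2j}$ therefore has exponential type at most $2j+1$ and is bounded by $4^j$ on $\mathbb R$.

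An entire function of exponential type at most $b$ that is bounded by $M$ on $\mathbb R$ is bounded by $Me^{b|\mathrm{Im}\,\zeta|}$ everywhere (Boas, 1954, Theorem 6.2.4). Since $|\sin\zeta/\zeta|\ge0.8$ on the unit disc, $|f\circ\psi|\le C$ there.

For $|\zeta|=1$, the Taylor series of sine and cosine give
$$|\psi(\zeta)-h\zeta|\le0.18h+0.28h^2<h/2 .$$
By Rouché's theorem, the image of the unit disc under $\psi$ contains $\{|x|\le h/2\}$. This proves Step 1.

*Step 2: match all $k$ moments.* Let $b_0,\dots,b_j$ be the Lagrange weights such that $f(-y)=\sum_ib_if(i)$ for $\deg f\le j$. They tend to $(1,0,\dots,0)$ as $y\to0$. Fix $y\in(0,1)$ with $\sum_ib_i^-\le\tau/4$. For $0<\theta\le1/(4j)$, put
$$\mathcal Lf=f(-y\theta h)-\sum_ib_if(i\theta h).$$
This functional annihilates monomials of degree at most $j$. By Step 1 and Cauchy's estimates, the coefficient of $x^d$ in $f$ is at most $C(2/h)^d\|f\|_*$ in absolute value. Hence $|\mathcal Lf|\le C\theta^{j+1}\|f\|_*$.

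By finite dimensionality, some finite subset of $(-1,L)$ determines $\|\cdot\|_*$ within a factor of two. The Hahn–Banach theorem gives a signed measure $\nu$ on that subset such that
$$\int f\,d\nu=\mathcal Lf\quad(\deg f\le k),\qquad \int(1+|x|/h)^j\,d|\nu|\le C\theta^{j+1}.\tag{C.2}$$
The positive measures
$$\mu_1=\sum_ib_i^+\delta_{i\theta h}+\nu^+,\qquad \mu_2=\delta_{-y\theta h}+\sum_ib_i^-\delta_{i\theta h}+\nu^-$$
are supported in $(-1,L)$ and have the same moments of orders $0,\dots,k$. For small $\theta$, their common mass lies in $[1,1+\tau/2]$.

*Step 3: the lower tail of the first law is negligible.* Let $Z_1,Z_2$ have the normalized laws. Only $\nu^+$ contributes negative values to $Z_1$. By Hölder's inequality and (C.2),
$$\sigma^\circ(Z_1\wedge0)\ge-C\|Z_1\wedge0\|_j\ge-C'\theta^{1+1/j}h .$$
Fix $\theta$ so small that $C'\theta^{1/j}\le y/4$, and put $c_0=y\theta/3$. The two inequalities in the lemma now hold with slack.

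Finally, take $F$ from Lemma 2 for the measure $\mu_2-\mu_1$. Add the same sufficiently small mass to both measures at every point of $F\cup\{-1,L\}$, and renormalize. The inequalities persist, and Lemma 2 gives $B(Z_1)=B(Z_2)$. □

Put $\kappa=1-\lambda$. Since $w_\tau\in\mathcal W$, we have $\sigma^\circ(Z_2)\le-3g_L$. The variables $Z_2$ and $Z_1\wedge0$ have the same minimum, so
$$\sigma(Z_2)\le\sigma(Z_1\wedge0)-2\kappa g_L\le\sigma(Z_1)-2\kappa g_L .\tag{C.3}$$

*Proof of Corollary 1.* Write $\varepsilon=\varepsilon(B)$ and $\eta=\eta(B)$. Conservatism gives $B(Z_1)=B(Z_2)\le\sigma(Z_2)$. With $L=1$, (C.3) therefore gives $\varepsilon\ge\kappa c_0/k$.

For general $L$, the variable $Z_1$ is within $L/2$ of $(Z_1\wedge0)+L/2$. Hence
$$B(Z_1)\ge B(Z_1\wedge0)-\eta L/2\ge\sigma(Z_1\wedge0)-\varepsilon-\eta L/2 .$$
By (C.3), $\varepsilon+\eta L/2\ge2\kappa c_0\sqrt L/k$. If $\varepsilon\le\kappa c_0$, we may take $\sqrt L=\varepsilon k/(\kappa c_0)\in[1,k]$. This gives $\varepsilon\eta\ge2\kappa^2c_0^2/k^2$. □

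## D PLANNING LOWER BOUNDS

Fix $B$ and $\gamma$. We work with finite MDPs that have at most two actions per state, rewards in $[-1,1]$ and $\Omega\le1$. They are acyclic apart from absorbing states with reward zero. Backward induction determines $V_B$ uniquely. Adding one to all rewards at the end gives $R_{\max}=2$ and changes no error or decision.

Let $\mathcal E$ be the set of numbers $x$ such that one of these MDPs has a state with $V^\star=0$ and $V_B=x$. Call such a state an *$x$-state*. Scaling all rewards by a factor in $[0,1]$ shows that $\mathcal E$ is an interval containing zero.

### D.1 Accumulation of value errors

**Lemma 4 (Accumulation).** *Let $Z\ge-1$ be finitely valued, and put $d=B(Z)-\sigma(Z\wedge0)$.*

1. *If $Z\le0$, then $dH/4\in\mathcal E$.*
2. *If $Z\le L$, $d<0$, and $\mathcal E$ contains $2L$ or $-2L$, where $L>0$, then $dH/4\in\mathcal E$.*

*Proof.* Suppose that $x+z_+/\gamma\in\mathcal E$ for every value $z$ of $Z$. For each $z$, create a state that pays $z\wedge0$ and moves to an $(x+z_+/\gamma)$-state. Its exact value is $z\wedge0$ and its computed value is $z+\gamma x$.

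Add a parent that pays $-\gamma\sigma(Z\wedge0)$ and moves to these states according to the law of $Z$. The bounds on rewards and on $\Omega$ are preserved. The parent's exact value is zero, and its computed value shows that
$$\gamma^2x+\gamma d\in\mathcal E.\tag{D.1}$$

In case 1, iterate (D.1) from zero. The iterates tend to $\gamma d/(1-\gamma^2)$, and $\gamma/(1-\gamma^2)\ge H/3$.

In case 2, start from $x\in\{0,-2L\}$ with $[x,x+2L]\subset\mathcal E$. This inclusion lets us apply (D.1), because $\gamma\ge1/2$. As long as $x\ge dH/4$, the new value $x'$ satisfies
$$x'-x=\gamma d-(1-\gamma^2)x\le\frac{3\gamma-1}4\,d\le\frac d8<0 .$$
Since $\mathcal E$ is an interval, $[x',x'+2L]\subset\mathcal E$, and we can repeat the step. After finitely many steps the iterate is below $dH/4$. □

**Lemma 5 (From values to decisions).** *If $x\in\mathcal E$ and $0<|x|\le H$, then some MDP in the class has policy loss at least $|x|/4$.*

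*Proof.* A deterministic chain of length $\lceil H\rceil$ can have any value in $[-H/2,H/2]$, and $B$ evaluates it exactly. Give a root two actions with reward zero. One leads to an $x$-state, and the other to a chain of value $x/2$. The computed values rank the actions in the opposite order to the exact values. The loss is at least $\gamma|x|/2$. □

### D.2 Proof of Theorem 2 and of the lower bounds in Theorem 3

Put
$$\Delta=\frac{\kappa g_1H}8=\frac{\kappa c_0H}{8k}.$$

*Step 1: an initial error.* Apply Lemma 3 with $L=1$. By (C.3), one of the two variables satisfies $|B(Z_i)-\sigma(Z_i)|\ge\kappa g_1$. Apply Lemma 4(1) to $(Z_i-1)/2$. It follows that $\mathcal E$ contains $\Delta$ or $-\Delta$. This proves the bound $cH/k$ in Theorem 3.

For the remaining claims we may assume $k\ge\sqrt H$. Indeed, a rule may ignore some of its statistics, and $\Psi(H,\lceil\sqrt H\rceil)\ge H/4$. Then $\Delta\le k/8$ and $\Delta^2\le H/64$. It suffices to obtain a loss of order $\Delta+\Delta^2$. If $\Delta<4$, Step 1 and Lemma 5 do so. Assume from now on that $\Delta\ge4$.

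*Step 2: underestimation enlarges the error.* Consider $L=1,4,16,\dots$ with $L\le\Delta^2/16$. Each satisfies $L\le k^2$, so Lemma 3 supplies a pair $Z_1,Z_2$. Call $L$ *low* if
$$B(Z_1)\le\sigma(Z_1\wedge0)-\kappa g_L .$$

Suppose that $L$ is low and that $\mathcal E$ contains one of $\pm\Delta\sqrt L$. Since $\Delta\sqrt L\ge4L$, Lemma 4(2) applies to $Z_1$ and gives
$$-\kappa g_LH/4=-\Delta\sqrt{4L}\in\mathcal E .$$
Step 1 starts this induction at $L=1$. If every $L$ under consideration is low, we obtain $-\Delta^2/4\in\mathcal E$. Lemma 5 then gives policy loss at least $\Delta^2/16$.

For a conservative rule every $L$ is low, by (C.3). This proves both theorems for conservative rules.

*Step 3: otherwise, overestimation sustains a bad policy.* It remains to treat $\lambda=0$ when some $L$ is not low. Take the first such $L$, and put $T=\Delta\sqrt L\le\Delta^2/4$. By the induction in Step 2,
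$$[x_0,x_0+T]\subset\mathcal E\qquad\text{for some }x_0\in\{0,-T\}.$$

Let $Z=Z_2+3g_L$. Since $L$ is not low, $B(Z_2)=B(Z_1)>-2g_L$. Thus
$$\mathbb P(Z=0)\ge1-\tau,\qquad |Z|\le2L,\qquad B(Z)>g_L=8T/H .$$
Put $b=\Delta^2/(H\,B(Z))$ and $v=x_0+3T/4$. Then $0<b\le T/(8L)$, so every value of $v+bZ$ belongs to $\mathcal E$.

Create states $s_0,\dots,s_n$, where $n=\lceil H\rceil$ and $s_n$ is a $v$-state. Give each earlier state $s_i$ two actions.

- *Leave* pays zero and moves to an $x_0$-state.
- *Stay* pays $r=(v-\gamma\Delta^2)/H$ and draws $Z$. It moves to $s_{i+1}$ if $Z=0$, and to a $(v+bZ)$-state otherwise.

Since $|v|\le\Delta^2/4$ and $\Delta^2\le H/64$, we have $-1\le r\le-\Delta^2/(4H)$. By backward induction $V^\star(s_i)=0$, and leaving is optimal. All successors of these states have exact value zero, so $\Omega\le1$ still holds.

Suppose that $V_B(s_{i+1})=v$. The computed value of staying at $s_i$ is
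$$r+\gamma B(v+bZ)=r+\gamma v+\gamma\Delta^2/H=v .$$
The computed value of leaving is $\gamma x_0$, which is less than $v$ for both choices of $x_0$. By backward induction, $V_B(s_i)=v$ and every greedy policy $\pi$ stays.

The adversary can condition each transition on reaching $s_{i+1}$, because this event has probability at least $1-\tau$. Therefore $V^\pi(s_i)\le r+\gamma V^\pi(s_{i+1})$. Also $V^\pi(s_n)\le V^\star(s_n)=0$. It follows that
$$V^\star(s_0)-V^\pi(s_0)\ge|r|\,H\,(1-\gamma^n)\ge\frac{\Delta^2}8 .$$
Since $\Delta\ge4$ and $\Delta$ is a constant multiple of $H/k$, this is at least $c\,\Psi(H,k)$. □
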